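# Wide Deep Operator Networks Reach the Global Optimum at Every Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Cisneros-Velarde, Shrimali and Banerjee proved that gradient descent (GD) decreases the loss of wide Deep Operator Networks (DONs) and Fourier Neural Operators (FNOs). They assume that the iterates stay near initialization and that an averaged gradient stays large. We remove both assumptions and identify the limit.

Suppose that any two input functions are observed on equal or disjoint sets of locations. Then, for every latent dimension $K\ge1$ and all labels, GD on a deep DON of polynomial width converges with high probability to a global minimizer. This holds even when the optimal loss is positive and the tangent kernel is singular everywhere. With arbitrarily small relative noise in the gradient, the number of iterations is also polynomial. For every other sampling design, a global minimizer need not exist. We also prove linear convergence to zero loss for arbitrary designs when $K$ equals the width, and for deep FNOs.

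## 1 Introduction

DONs (Lu et al., 2021) and FNOs (Li et al., 2021) learn maps between function spaces. Cisneros-Velarde, Shrimali and Banerjee (2025), henceforth CSB, analyzed their training through restricted strong convexity (RSC). Their main result has two hypotheses on the trajectory. All iterates must lie in a fixed ball, and the sample average $\nabla\bar G_t$ of the model gradient must satisfy $\|\nabla\bar G_t\|^2=\Omega(m^{-1/2})$, where $m$ is the width. A step then moves the loss toward its infimum over the ball. The contraction factor is not bounded away from one, so the limit is left undetermined.

In this paper, **we prove convergence to a global minimizer with no hypothesis on the trajectory**. The main result, Theorem 2, covers deep DONs with any number $K$ of branch and trunk outputs. On a shared grid, GD finds a best rank-$K$ approximation of the label matrix. When every input has its own locations, $K=1$ already gives zero loss.

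**The first challenge is that the tangent kernel can be singular at every width.** This happens on a shared grid whenever $K$ is smaller than both the number of inputs and the number of locations. The residual need not vanish, and GD may pass near many saddle points. We therefore bound the length of the trajectory, independently of the time it takes.

**The second challenge is to make this length polynomial.** There can be exponentially many critical values, and the critical sets are unbounded. We show that a trajectory inside a ball of radius $\zeta$ meets only $O(\zeta)$ types of critical points, and hence has length $O(\zeta^{7/4})$. Conversely, its squared distance from initialization is at most proportional to its length. Since $7/4<2$, these two estimates confine it.

**Paper Organization.** Section 2 reviews earlier work and Section 3 defines the models. Section 4 gives the framework, which Sections 5 and 6 apply to DONs and FNOs. Section 7 compares them with feedforward networks, and Section 8 concludes. Proofs are in the appendices.

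**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. An unmarked norm is Euclidean, or the induced norm of a derivative. The singular values $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ are padded with zeros.

## 2 Related Work

**Neural operators.** CSB build on the RSC analysis of Banerjee et al. (2023). The closest unconditional result is by Xu, Li and Huang (2024). They prove linear convergence for shallow ReLU DONs with $n$ inputs on a shared grid of $q$ points. They need $K=\tilde\Omega(n^4q^4/\lambda^4)$ outputs, where $\lambda$ bounds the least eigenvalues of their limiting kernels from below. Nguyen and Mücke (2024) study shallow neural operators in the kernel regime. The low-rank obstruction for DONs is known in approximation theory (Lanthaler et al., 2022; Heinlein and Taraz, 2026). Lee and Shin (2024) train the trunk and the branch in separate steps.

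**Matrix factorization.** The absence of spurious minima goes back to Baldi and Hornik (1989). Nguegnang et al. (2021) and Josz (2023) prove almost sure convergence of GD for two linear factors. Ye and Du (2021) and Jiang et al. (2022) obtain rates from small initialization.

Josz's work is closest in method. Following Kurdyka (1998), it bounds the length of a trajectory in terms of the number of critical values. We need a polynomial bound that holds for many coupled factorizations under a metric that changes during training.

**Borrowed tools.** We use saddle avoidance (Lee et al., 2016; Panageas and Piliouras, 2017) and the coupling argument of Jin et al. (2017). Theorem 4 uses the balance law of Du et al. (2018) and the idea that imbalance gives a rate (Min et al., 2021; see also Zhang and Peyré, 2026). Theorem 5 follows the last-layer approach of Nguyen (2021).

## 3 Learning Neural Operators

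Each network has $L$ hidden layers and is evaluated on all its training points at once. For an input matrix $H_0$ with $d$ columns and rows of norm at most $\sqrt d$, a network of width $m$ computes

$$
H_1=\phi\Big(\frac{H_0W_1}{\sqrt d}\Big),\qquad
H_l=\phi\Big(\frac{1}{\sqrt m}\Big[H_{l-1}W_l+\operatorname{Re}\sum_{k\in\mathcal K}\Pi_kH_{l-1}R_{l,k}\Big]\Big),\quad 2\le l\le L. \tag{1}
$$

Its output is $m^{-1/2}H_LV$. All weights are trained. We write $w$ for the hidden weights and $\theta=(w,V)\in\mathbb R^p$.

### 3.1 Learning Deep Operator Networks (DONs)

A DON is $\mathcal G_\theta(u)(y)=\sum_{k=1}^Kf_k(u)g_k(y)$. The branch $f$ and the trunk $g$ are feedforward networks ($\mathcal K=\emptyset$) of widths $m_f$ and $m_g$. Put $m=\min(m_f,m_g)$ and let $d$ be the larger input dimension.

There are $n$ inputs $u^{(i)}$ and $q$ distinct locations $y_j$ in total. Set $N=n+q$. The *design* $\Omega\subseteq[n]\times[q]$ lists the observed pairs, and every input and location occurs in it. Input $i$ has $q_i$ observations. For the target operator $\mathcal G^\dagger$, the loss is

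$$
\mathcal L(\theta)=\sum_{(i,j)\in\Omega}\frac{1}{nq_i}\Big(\mathcal G_\theta(u^{(i)})(y_j)-\mathcal G^\dagger(u^{(i)})(y_j)\Big)^2 .
$$

Let $Y_{ij}=\mathcal G^\dagger(u^{(i)})(y_j)/\sqrt{nq_i}$ on $\Omega$, and $Y_{ij}=0$ elsewhere. Let $F$ have rows $f(u^{(i)})/\sqrt{nq_i}$ and let $G$ have rows $g(y_j)$. Then

$$
Z:=\begin{pmatrix}F\\G\end{pmatrix}=\begin{pmatrix}\Phi_f&0\\0&\Phi_g\end{pmatrix}\begin{pmatrix}V_f\\V_g\end{pmatrix}=\Phi(w)V,\qquad
\mathcal L=\ell(Z):=\sum_{(i,j)\in\Omega}(FG^\top-Y)_{ij}^2. \tag{2}
$$

Here $\Phi_f$ and $\Phi_g$ are the rescaled last hidden layers.

### 3.2 Learning Fourier Neural Operators (FNOs)

The rows of $H_0$ are fixed encodings of the $N=nq$ pairs of an input and a point of a periodic grid with $q$ points. The matrix $\Pi_k$ projects each sample orthogonally onto the spatial Fourier mode $k$. The set $\mathcal K$ of retained modes is arbitrary, and $R_{l,k}\in\mathbb C^{m\times m}$.

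The output is scalar. With $\Phi=H_L/\sqrt{Nm}$ and $Z=\Phi V$, the mean squared loss is $\ell(Z)=\|Z-Y\|^2$, where $Y$ is the label vector divided by $\sqrt N$.

### 3.3 Assumptions

Fix $\delta\in(0,1/3)$.

**Assumption 1 (Activation).** The function $\phi$ is $C^2$, with $|\phi'|\le1$ and $|\phi''|\le\beta_\phi$.

**Assumption 2 (Initialization).** The real coordinates of $w_0$ are independent $\mathcal N(0,\sigma^2)$, where $\sigma\in(0,\bar\sigma]$ may differ between networks. The matrix $V_0$ is independent of $w_0$ and has a density. For some $\nu\ge1$, it satisfies $\|V_0\|_2\le\nu$ with probability at least $1-\delta$.

For example, Gaussian last layers with variance $1/\text{width}$ allow $\nu=5$ when $m\ge\max(K,2\log(2/\delta))$.

For each network, define the infinite-width Gram matrices

$$
\Sigma_0=H_0H_0^\top/d,\qquad \Sigma_l=\mathbb E[\phi(z)\phi(z)^\top],\quad z\sim\mathcal N(0,\sigma^2\mathcal T_l\Sigma_{l-1}).
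$$

Here $\mathcal T_1$ is the identity, and $\mathcal T_l\Sigma=\Sigma+\operatorname{Re}\sum_{k\in\mathcal K}\Pi_k\Sigma\Pi_k$ for $l\ge2$.

**Assumption 3 (Data).** For each network, $\Sigma_L\succeq\lambda_0I$, where $0<\lambda_0\le1$.

Such a $\lambda_0$ exists if $\phi$ is not affine and the rows of $H_0$ are nonzero and pairwise nonparallel (Appendix B).

Let $\Gamma=\max\{3,N,d,\nu,\|Y\|_F,1/\lambda_0\}$. A quantity is *polynomial* if it is at most $C\Gamma^{C_1}$, where $C$ depends only on $\phi,\bar\sigma,L$. The exponent $C_1$ is absolute for DONs and depends on $L$ for FNOs. The letter $P$ denotes such a bound and may change from line to line.

**Remark 1 (Relation to the setting of CSB).** Besides Assumption 3, there are three differences.

1. We scale the first layer by $d^{-1/2}$, as in their appendix estimates. With the factor $m^{-1/2}$ displayed in their model, the input signal vanishes as the width grows.
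2. Their last layers consist of unit vectors. Uniform unit vectors satisfy Assumption 2 after arbitrarily small independent random rescalings. Some nondegeneracy is necessary, since equal columns of $V_0$ stay equal under GD.
3. Our FNO transforms in space, as in Li et al. (2021). Theirs transforms across the hidden units.

## 4 Optimization Convergence Framework

Let $\mathcal L(\theta)=\ell(\Phi(w)V)$, where $\Phi$ and $\ell\ge0$ are $C^2$. Fix $\theta_0$ with $\|V_0\|_2\le\nu$ and consider

$$
\theta_{t+1}=\theta_t-\eta\big(\nabla\mathcal L(\theta_t)+\kappa\|\nabla\mathcal L(\theta_t)\|\,\omega_t\big),\qquad\|\omega_t\|\le1. \tag{3}
$$

GD is the case $\kappa=0$. Write $Z_t=\Phi(w_t)V_t$, $\ell_t=\ell(Z_t)$ and $\gamma_t=\|\nabla\ell(Z_t)\|_F$.

**Condition 1 (Stable features).** There are $a\ge1$ and $\lambda\in(0,1]$ such that, whenever $\|w-w_0\|\le1$,

$$
\|\Phi\|_F\le a,\qquad\|D\Phi\|\le a/\sqrt m,\qquad\|D^2\Phi\|\le a,\qquad\Phi\Phi^\top\succeq\lambda I.
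$$

Choose a radius $\rho\ge\nu$ and a length $S\ge1$, and put $\zeta=3a\rho$. Let $\chi\ge1$ bound $\|\nabla\ell\|$ and $\|\nabla^2\ell\|$ on $\{\|Z\|_F\le\zeta\}$, and put $\beta=8a^2\rho\chi$. We require

$$
m\ge(12a\rho S)^2,\qquad0<\eta\le\frac1{2\beta},\qquad0\le\kappa\le\frac1{8a\rho S}. \tag{4}
$$

Call a time $T$ *controlled* if $\eta\sum_{t<T}\gamma_t\le S$ and $\|V_t-V_0\|_F\le\rho$ for all $t\le T$. Time $0$ is controlled.

**Condition 2 (Length control).** If $T$ is controlled, then so is $T+1$.

**Theorem 1 (Convergence).** *Under (4) and Conditions 1 and 2, the iterates converge, and $\nabla\ell(Z_\infty)=0$. If $\kappa=0$ and $\theta_0$ lies outside a Lebesgue null set depending only on $\mathcal L$ and $\eta$, then also $\nabla^2\ell(Z_\infty)\succeq0$.*

We verify both conditions for neural operators. The first one is common to the two architectures.

**Lemma 1 (Features of wide networks).** *Under Assumptions 1–3, if $m\ge P\log(2/\delta)$, then Condition 1 holds with probability at least $1-\delta$, with $a=CN$ and $\lambda=\lambda_0/(4N^2)$.*

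## 5 Optimization Analysis for DON

**Definition 1 (Block design).** A design is a *block design* if the location sets of any two inputs are equal or disjoint.

Examples include a shared grid, several disjoint meshes, and locations drawn independently from a continuous distribution.

In a block design, $Y$ splits into fully observed blocks $Y_b$, and $\ell(Z)=\sum_b\|F_bG_b^\top-Y_b\|_F^2$. By the Eckart–Young theorem, every $\theta$ satisfies

$$
\mathcal L(\theta)\ge\ell^*:=\sum_b\sum_{k>K}s_k(Y_b)^2 .
$$

Let $\Delta$ be the largest number in $(0,1]$ such that, for each $b$, distinct elements of $\{0,s_1(Y_b),s_2(Y_b),\dots\}$ differ by at least $\Delta$. Repeated singular values are allowed, so this places no restriction on the labels. In Theorems 2 and 3, replace $\Gamma$ by $\max(\Gamma,1/\Delta)$. Define

$$
t_0=\inf\{t:\mathcal L(\theta_t)\le\ell^*+\Delta^2/4\}.
$$

**Theorem 2 (Global convergence for every $K$).** *Consider Assumptions 1–3, a block design and any $K\ge1$. There is a polynomial $P$ with the following property. If $m\ge P\log(2/\delta)$ and $0<\eta\le1/P$, then with probability at least $1-2\delta$, GD converges to a global minimizer of $\mathcal L$ over $\mathbb R^p$, and $\mathcal L(\theta_t)\downarrow\ell^*$. In particular $t_0<\infty$, and for $t>t_0$,*

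$$
\mathcal L(\theta_t)-\ell^*\le\frac{P}{\eta^2(t-t_0)^2}. \tag{5}
$$

*If each $Y_b$ has full rank or rank at least $K$, then also*

$$
\mathcal L(\theta_t)-\ell^*\le(1-\eta/P)^{t-t_0}. \tag{6}
$$

The loss therefore tends to zero exactly when $K\ge\max_b\operatorname{rank}Y_b$. No algorithm can achieve this with a smaller $K$.

Theorem 2 does not bound the time that plain GD spends near saddle points. A small amount of noise gives such a bound.

**Theorem 3 (Polynomial iteration count).** *In the setting of Theorem 2, run (3) with $\kappa>0$ and with $\omega_t$ independent and uniform in the unit ball. Put*

$$
h_0=\min\{1,\|\nabla\mathcal L(\theta_0)\|\},\qquad\iota=\log\frac{\Gamma p}{\delta\eta\kappa h_0}.
$$

*There is a set of initializations of probability at least $1-2\delta$ on which the following holds. If $\kappa\le1/(P\iota)$, then with probability at least $1-\delta$ over the noise, all conclusions of Theorem 2 hold and*

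$$
t_0\le P\iota^5/\eta^2 .
$$

The noise level enters the iteration count only through its logarithm. For Gaussian last layers, $\log(1/h_0)=O(\log(\Gamma p/\delta))$ with probability at least $1-\delta$ (Appendix C.4).

The class of designs in Theorem 2 cannot be enlarged.

**Proposition 1 (Sharpness).** *Suppose that $\Omega$ is not a block design and that $\Phi(w)$ has full row rank for some $w$. Then there are labels for which the DON loss with $K=1$ has no global minimizer.*

All designs can nevertheless be trained when the output layers are as wide as the hidden ones.

**Theorem 4 (Arbitrary designs).** *Consider Assumptions 1–3 and any design. Let $K=m_f=m_g=m$, and let $V_0$ have independent $\mathcal N(0,1/m)$ entries. If $m\ge P\log(2/\delta)$ and $0<\eta\le1/P$, then with probability at least $1-3\delta$, GD converges and*

$$
\mathcal L(\theta_t)\le(1-\eta\lambda^2/8)^t\mathcal L(\theta_0)\qquad\text{for all }t\ge0.
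$$

**Remark 2 (The RSC hypothesis at initialization).** Fix $K$, let $m_f=m_g=m$, and take uniform unit vectors or Gaussians as last layers. Every branch and trunk output is then $O(m^{-1/2})$ in probability, and its gradient is $O(1)$. Hence $\|\nabla\bar G_0\|^2=O(1/m)$. The hypothesis $\|\nabla\bar G_t\|^2=\Omega(m^{-1/2})$ of CSB thus fails at the first step for wide DONs. Theorem 2 covers this initial phase as well.

## 6 Optimization Analysis for FNO

For FNOs the function $\ell$ is quadratic, so length control is much easier.

**Theorem 5 (Global convergence for FNOs).** *Under Assumptions 1–3, if $m\ge P\log(2/\delta)$ and $0<\eta\le1/P$, then with probability at least $1-2\delta$, GD converges and*

$$
\mathcal L(\theta_t)\le(1-2\eta\lambda)^t\mathcal L(\theta_0)\qquad\text{for all }t\ge0.
$$

## 7 Comparison between Neural Operators and Feedforward Neural Networks

A wide feedforward network can move its training predictions in every direction. By Lemma 1, so can a wide FNO. In both cases the tangent kernel is positive definite and the loss decays geometrically.

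A wide DON can move its two *factors* in every direction, but not always their product. On a shared grid with $K<\min(n,q)$, choose nonzero vectors $u,v$ with $F^\top u=0$ and $G^\top v=0$. Every first-order variation $\dot FG^\top+F\dot G^\top$ is orthogonal to $uv^\top$. The tangent kernel is therefore singular at every parameter value and every width. Here width helps by keeping the features well conditioned, so that the problem inherits the saddle geometry of matrix factorization.

## 8 Conclusion

At polynomial width, GD trains deep DONs to global optimality for every latent dimension. This holds on exactly those designs for which such a statement is possible for all labels.

We have not optimized the degrees of the polynomials, and the constants may grow exponentially with depth. It remains open whether $t_0$ is polynomial without noise, and whether the dependence on $\Delta$ can be removed.

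## Appendix A. Optimization Convergence Analysis for Section 4

Assume Condition 1 and (4). Define the convex set

$$
\mathcal D=\{(w,V):\|w-w_0\|\le1,\ \|V-V_0\|_F\le2\rho\}.
$$

On $\mathcal D$ we have $\|V\|_2\le3\rho$. The product rule gives

$$
\|Z\|_F\le\zeta,\qquad\|DZ\|\le2a,\qquad\|D^2Z\|\le4a\rho.
$$

The Hessian

$$
\nabla^2\mathcal L=DZ^*\,\nabla^2\ell\,DZ+\langle\nabla\ell,D^2Z\rangle \tag{7}
$$

therefore has norm at most $\beta$. With $\gamma=\|\nabla\ell\|_F$, and using $\nabla_V\mathcal L=\Phi^\top\nabla\ell$, we also have

$$
\sqrt\lambda\,\gamma\le\|\nabla\mathcal L\|\le2a\gamma,\qquad\|\nabla_w\mathcal L\|\le3a\rho\gamma/\sqrt m. \tag{8}
$$

**Lemma 2 (One step).** *If $T$ is controlled and $t\le T$, then $\theta_t,\theta_{t+1}\in\mathcal D$, and*

$$
\ell_t-\ell_{t+1}\ge\frac\eta2\|\nabla\mathcal L(\theta_t)\|^2\ge\frac{\eta\lambda}2\gamma_t^2, \tag{9}
$$

$$
\|\theta_{t+1}-\theta_t\|\le3a\eta\gamma_t,\qquad\|Z_{t+1}-Z_t\|_F\le6a^2\eta\gamma_t. \tag{10}
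$$

*Proof.* By (8) and induction on $t\le T$,

$$
\|w_t-w_0\|\le\Big(\frac{3a\rho}{\sqrt m}+2a\kappa\Big)\eta\sum_{s<t}\gamma_s\le\frac12.
$$

The next step has length at most $2a(1+\kappa)\eta\gamma_t\le3a\eta\gamma_t\le3/16$. Hence $\theta_{t+1}\in\mathcal D$, and (10) follows. By $\beta$-smoothness, the loss decreases by at least

$$
\eta\Big(1-\kappa-\frac{\eta\beta}2(1+\kappa)^2\Big)\|\nabla\mathcal L(\theta_t)\|^2.
$$

Since $\kappa\le1/8$ and $\eta\beta\le1/2$, this gives (9). ∎

**Proof of Theorem 1.** Every time is controlled, so $\sum_t\gamma_t<\infty$. By (10), the iterates converge in $\mathcal D$, and $\nabla\ell(Z_\infty)=0$.

Let $\kappa=0$ and suppose that $\nabla^2\ell(Z_\infty)$ has a negative eigenvalue. The map $DZ$ is onto, so by (7) the same holds for $\nabla^2\mathcal L(\theta_\infty)$. Thus $\theta_\infty$ is a strict saddle.

The map $\Psi=\mathrm{id}-\eta\nabla\mathcal L$ is a local $C^1$ diffeomorphism on the open set $\mathcal U=\{\eta\|\nabla^2\mathcal L\|<1\}\supset\mathcal D$. We use the center-stable manifold theorem (Shub, 1987, Theorem III.7). It states that a fixed point at which $D\Psi$ has an eigenvalue of modulus greater than one has an open neighborhood with this property: the points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension.

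Countably many such neighborhoods cover the strict saddles in $\mathcal U$. An orbit in $\mathcal U$ that converges to a strict saddle thus eventually lies in one of countably many null sets. Preimages of null sets under $\Psi|_{\mathcal U}$ are null, which proves the claim. ∎

**Lemma 3 (Gradient dominance gives length control).** *Let $\mu>0$, $S\ge1+4\sqrt{\ell_0}/(\lambda\sqrt\mu)$ and $\rho=\nu+3aS$. Suppose that $\gamma_T^2\ge\mu\ell_T$ at every controlled time $T$. Then Condition 2 holds, and $\ell_t\le(1-\eta\lambda\mu/2)^t\ell_0$.*

*Proof.* If $T$ is controlled, then so is each $t\le T$. For such $t$ with $\ell_t>0$, (9) gives

$$
\eta\gamma_t\le\frac{2(\ell_t-\ell_{t+1})}{\lambda\sqrt{\mu\ell_t}}\le\frac{4(\sqrt{\ell_t}-\sqrt{\ell_{t+1}})}{\lambda\sqrt\mu}.
$$

If $\ell_t=0$, then $\gamma_t=0$. Summing gives $\eta\sum_{t\le T}\gamma_t\le S$, and (10) gives $\|V_{T+1}-V_0\|_F\le3aS$. The rate follows from (9). ∎

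## Appendix B. Bounds on the Features

**Proof of Lemma 1.** It suffices to treat one network, which has at most $N$ rows.

*Derivatives.* For $m\ge d$, each real Gaussian weight matrix has spectral norm at most $3\bar\sigma\sqrt m$, except with probability $e^{-m/2}$. There are at most $CN$ such matrices. On the resulting event, all weight matrices have norm at most $C\sqrt m$ throughout $\|w-w_0\|\le1$. Orthogonality of the Fourier projections gives

$$
\Big\|\sum_k\Pi_kHR_k\Big\|_F\le\max_k\|R_k\|_2\,\|H\|_F.
$$

Induction on $l$ then yields $\|H_l\|_F\le C\sqrt{Nm}$.

Let $U_l$ be the argument of $\phi$ in (1), and let dots denote derivatives along a unit direction in $w$. We have $\|\dot U_1\|_F\le\sqrt N$ and $\ddot U_1=0$. For $l\ge2$,

$$
\|\dot U_l\|_F\le C\|\dot H_{l-1}\|_F+\frac{C\|H_{l-1}\|_F}{\sqrt m},\qquad
\|\ddot U_l\|_F\le C\|\ddot H_{l-1}\|_F+\frac{C\|\dot H_{l-1}\|_F}{\sqrt m}.
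$$

Moreover $\|\dot H_l\|_F\le\|\dot U_l\|_F$ and $\|\ddot H_l\|_F\le\|\ddot U_l\|_F+\beta_\phi\|\dot U_l\|_F^2$. Hence $\|\dot H_L\|_F\le C\sqrt N$ and $\|\ddot H_L\|_F\le CN$.

The matrix $\Phi$ is obtained by multiplying the rows of $H_L/\sqrt m$ by numbers in $[1/N,1]$. The three upper bounds follow with $a=CN$.

*Least eigenvalue.* Put $\hat\Sigma_0=\Sigma_0$ and $\hat\Sigma_l=H_lH_l^\top/m$. Given the earlier layers, the columns of $U_l$ are independent $\mathcal N(0,\sigma^2\mathcal T_l\hat\Sigma_{l-1})$. We use three facts in the entrywise maximum norm.

- The map $\mathcal T_l$ has norm at most $1+|\mathcal K|$, because each $\Pi_k$ has absolute row sums one.
- On covariances with diagonal at most $B\ge1$, the map $\Sigma\mapsto\mathbb E_{\mathcal N(0,\Sigma)}[\phi(z)\phi(z)^\top]$ is $C\sqrt B$-Lipschitz. This follows from the Gaussian interpolation identity $\frac{d}{ds}\mathbb E\psi(z)=\frac12\langle\dot\Sigma,\mathbb E\nabla^2\psi(z)\rangle$ with $\psi(z)=\phi(z_i)\phi(z_j)$.
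- For such covariances, $\phi(z_i)\phi(z_j)$ has subexponential norm at most $CB$.

Bernstein's inequality, a union bound and induction over the layers give, with probability at least $1-\delta/4$,

$$
\|\hat\Sigma_L-\Sigma_L\|_{\max}\le C(1+|\mathcal K|)^{C}\sqrt{\log(CN/\delta)/m}.
$$

The induction keeps each error below one, which supplies the bounds on the diagonals.

For $m\ge P\log(2/\delta)$ we obtain $\hat\Sigma_L\succeq\lambda_0I/2$. Thus $\Phi(w_0)\Phi(w_0)^\top\succeq2\lambda I$. On the unit ball, $\Phi$ changes by at most $a/\sqrt m\le(\sqrt2-1)\sqrt\lambda$, which completes the proof. ∎

**A sufficient condition for Assumption 3.** We recall the standard argument. Let the rows $x_i$ of $H_0$ be nonzero and pairwise nonparallel. Suppose that $c^\top\Sigma_1c=0$ with $c_1\ne0$. Then $\sum_ic_i\phi(\langle v,x_i\rangle)=0$ for all $v$.

For each $i\ne1$, take a finite difference in a direction orthogonal to $x_i$ but not to $x_1$. Only the first term survives, so all differences of $\phi$ of a fixed order vanish. Hence $\phi$ is a polynomial, and being Lipschitz it is affine.

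For non-affine $\phi$ we therefore have $\Sigma_1\succ0$. Since $\mathcal T_l\Sigma\succeq\Sigma$, the next Gaussian has full support. As $\phi$ is nonconstant, $\Sigma_l\succ0$ follows by induction.

## Appendix C. Analysis for Deep Operator Networks

We work on the event that Condition 1 holds and $\|V_0\|_2\le\nu$. It has probability at least $1-2\delta$.

Let $X$ equal $FG^\top$ on $\Omega$ and zero elsewhere, and let $E=X-Y$. Sans-serif letters denote symmetric dilations, for example $\mathsf E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}$. With $J=\operatorname{diag}(-I_n,I_q)$,

$$
\ell=\tfrac12\|\mathsf E\|_F^2,\qquad\nabla\ell=2\mathsf EZ,\qquad J\mathsf E=-\mathsf EJ.
$$

Set $M=1+a^2\nu^2+2\|\mathsf Y\|_F$ and

$$
\mathcal Z=\{Z:\|Z\|_F\le\zeta,\ \|\mathsf E\|_F\le M,\ \|\mathsf X\|_F\le M\}.
$$

Since $\|Z_0\|_F\le a\nu$ and the loss decreases, $Z_t\in\mathcal Z$ at every controlled time. Note that $M$ does not depend on $\rho$.

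In Sections C.1–C.4 the design is a block design, and a subscript $b$ denotes restriction to a block. In particular, $\gamma^2=\sum_b\gamma_b^2$.

### C.1 Points with small gradient

Define

$$
A=\frac{17NM}\Delta,\qquad\epsilon_0=\Big(\frac{\Delta^2}{16A}\Big)^{3/4},\qquad d_0=\frac{\Delta^2}{16M},\qquad\alpha=\Big(\frac\Delta{8\zeta}\Big)^2.
$$

For $Z\in\mathcal Z$, put $\epsilon=\zeta\gamma/\Delta\ge\gamma$. Call $Z$ *flat* if $\epsilon\le\epsilon_0$, that is, if $\gamma\le\gamma_*:=\epsilon_0\Delta/\zeta$. Otherwise call it *steep*.

**Lemma 4 (Types of flat points).** *Each flat point can be assigned a type, and each type a value $c$, so that the following hold.*

*(a) $|\ell(Z)-c|\le A\epsilon^{4/3}\le\Delta^2/16$.*

*(b) Flat points of different types are at distance at least $d_0$.*

*(c) Either $c=\ell^*$, or else $c\ge\ell^*+\Delta^2/2$ and $\lambda_{\min}(\nabla^2\ell(Z))\le-\alpha$.*

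*(d) If $c=\ell^*$ and each $Y_b$ has full rank or rank at least $K$, then $\ell(Z)-\ell^*\le A\epsilon^2$.*

*Proof.* We have $\mathsf X_b=\frac12(Z_bZ_b^\top-J_bZ_bZ_b^\top J_b)$ and $\|\mathsf E_bJ_bZ_b\|_F=\|\mathsf E_bZ_b\|_F=\gamma_b/2$. Therefore

$$
\|\mathsf{EX}\|_F\le\zeta\gamma/2,\qquad\|\mathsf{EXE}\|_*\le\gamma^2/4. \tag{11}
$$

Let $Q_s$ run over the orthogonal projections onto the eigenspaces of the individual blocks $\mathsf Y_b$. The pinching map $B\mapsto\sum_sQ_sBQ_s$ contracts the Frobenius and nuclear norms. Let $\bar{\mathsf X}$ and $\bar{\mathsf E}=\bar{\mathsf X}-\mathsf Y$ be the pinchings of $\mathsf X$ and $\mathsf E$, and let $O=\mathsf X-\bar{\mathsf X}$.

Within a block, distinct eigenvalues of $\mathsf Y$ differ by at least $\Delta$. Hence

$$
\Delta\|O\|_F\le\|\mathsf{XY}-\mathsf{YX}\|_F=\|\mathsf{EX}-\mathsf{XE}\|_F\le\zeta\gamma,
$$

so $\|O\|_F\le\epsilon$.

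Expand $\mathsf{EXE}=(\bar{\mathsf E}+O)(\bar{\mathsf X}+O)(\bar{\mathsf E}+O)$. Pinching removes the terms with exactly one factor $O$. Each of the four terms with at least two such factors has nuclear norm at most $M\epsilon^2$. By (11), $\|\bar{\mathsf E}\bar{\mathsf X}\bar{\mathsf E}\|_*\le5M\epsilon^2$.

Choose an orthonormal basis $e_i$, adapted to the $Q_s$, with $\bar{\mathsf X}e_i=x_ie_i$ and $\mathsf Ye_i=y_ie_i$. The last bound reads

$$
\sum_i|x_i|(x_i-y_i)^2\le5M\epsilon^2. \tag{12}
$$

Let $x_i^*$ be a point of $\{0,y_i\}$ nearest to $x_i$, and put $\mathsf X^*=\sum_ix_i^*e_ie_i^\top$. The *type* of $Z$ is the list of ranks of the matrices $Q_s\mathsf X^*Q_s$. Its value is

$$
c=\tfrac12\|\mathsf X^*-\mathsf Y\|_F^2=\tfrac12\big(\|\mathsf Y\|_F^2-\|\mathsf X^*\|_F^2\big),
$$

which depends only on the type.

Since $|x_i-x_i^*|^3\le|x_i|(x_i-y_i)^2$, Hölder's inequality and (12) give

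$$
\sum_i(x_i-x_i^*)^2\le3NM\epsilon^{4/3},\qquad\|\mathsf X-\mathsf X^*\|_F^2\le A\epsilon^{4/3}\le\Delta^2/16. \tag{13}
$$

*Part (a).* We have

$$
2(\ell-c)=\|O\|_F^2+\sum_i\big[(x_i-y_i)^2-(x_i^*-y_i)^2\big].
$$

If $x_i^*=y_i\ne0$, then $|x_i|\ge\Delta/2$ and the summand is $(x_i-y_i)^2$. If $x_i^*=0\ne y_i$, then $|x_i-y_i|\ge\max(|x_i|,|y_i|/2)\ge\Delta/2$, and the summand has modulus at most $3|x_i||x_i-y_i|$. In both cases its modulus is at most $6|x_i|(x_i-y_i)^2/\Delta$. Thus

$$
2|\ell-c|\le\frac{31M}\Delta\epsilon^2+\sum_{i:\,y_i=0}x_i^2. \tag{14}
$$

Together with (13), this proves (a).

*Part (b).* Let $Z,Z'$ be flat points of different types. Orthogonal projections of different ranks are at distance at least one, so $\|\mathsf X^*-\mathsf X'^*\|_F\ge\Delta$. By (13), $\|\mathsf X-\mathsf X'\|_F\ge\Delta/2$.

With $B=Z'-Z$, we have the identity

$$
\langle\mathsf E,\mathsf X'-\mathsf X\rangle=\langle\nabla\ell(Z),B\rangle+\langle\mathsf E,BB^\top\rangle.
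$$

Add the same identity with $Z$ and $Z'$ exchanged. Since $\mathsf E'-\mathsf E=\mathsf X'-\mathsf X$ and $\gamma,\gamma'\le1$,

$$
\Delta^2/4\le\|\mathsf X'-\mathsf X\|_F^2\le2\|B\|_F+2M\|B\|_F^2.
$$

This implies $\|B\|_F\ge d_0$.

*Part (c).* The matrix $\mathsf X_b$ has at most $K$ eigenvalues of each sign. By (13) and Weyl's inequality, so does $\mathsf X_b^*$. Let $s^\pm_{b,1}\ge\dots\ge s^\pm_{b,K}$ be the positive eigenvalues of $\pm\mathsf X_b^*$, padded with zeros. Each list is drawn, with multiplicity, from the singular values of $Y_b$. Hence $s^\pm_{b,k}$ either equals $s_k(Y_b)$ or is at most $s_k(Y_b)-\Delta$. Moreover,

$$
c-\ell^*=\frac12\sum_b\sum_\pm\sum_{k\le K}\big(s_k(Y_b)^2-(s^\pm_{b,k})^2\big). \tag{15}
$$

So either $c=\ell^*$ or $c\ge\ell^*+\Delta^2/2$.

In the second case, choose $b$, $k$ and a sign with $s^\pm_{b,k}\le s_k(Y_b)-\Delta$. Then $\mathsf X_b^*$ omits an eigenvector of $\mathsf Y_b$ whose eigenvalue has modulus at least $s_k(Y_b)$. By (13) and Weyl's inequality,

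$$
s:=\|E_b\|_2\ge s_k(Y_b)-\Delta/4,\qquad s_K(X_b)\le s_k(X_b)\le s_k(Y_b)-3\Delta/4\le s-\Delta/2.
$$

For the rest of this part, drop the index $b$. Put $B_f=(F^\top F+\alpha I)^{1/2}$ and $B_g=(G^\top G+\alpha I)^{1/2}$. For $\alpha=0$, their product would have the same nonzero singular values as $FG^\top$. Consequently,

$$
0<\tilde s:=s_K(B_fB_g)\le s_K(X)+2\zeta\sqrt\alpha+\alpha<s.
$$

Choose unit vectors $z,z'$ with $B_fB_gz=\tilde sz'$, and set $r=B_g^{-1}z$ and $r'=B_f^{-1}z'$. Then

$$
\langle r,r'\rangle=1/\tilde s,\qquad\|Gr\|^2+\alpha\|r\|^2=\|Fr'\|^2+\alpha\|r'\|^2=1.
$$

Let $u,v$ be unit vectors with $Ev=su$ and $E^\top u=sv$. Since $\|E^\top F\|_F,\|EG\|_F\le\gamma/2$ and $s\ge\Delta/2$, both $\|F^\top u\|$ and $\|G^\top v\|$ are at most $\gamma/\Delta$. In the direction $\dot F=ur^\top$, $\dot G=-vr'^\top$,

$$
\begin{aligned}
\tfrac12\nabla^2\ell[\dot Z,\dot Z]&=\|Gr\|^2+\|Fr'\|^2-2s\langle r,r'\rangle-2(u^\top Fr')(v^\top Gr)\\
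&\le2-2s/\tilde s-(\alpha-\gamma^2/\Delta^2)\|\dot Z\|_F^2.
\end{aligned}
$$

Finally, $\gamma^2/\Delta^2\le\epsilon_0^2/\zeta^2\le\alpha/2$, because $A\ge34$. This proves (c).

*Part (d).* By (14), it suffices to show that $\sum_{y_i=0}x_i^2\le\|O_b\|_F^2$ within each block.

If $Y_b$ has full rank, then $\ker\mathsf Y_b$ lies entirely in the branch coordinates or entirely in the trunk coordinates. The compression of $\mathsf X_b$ to this kernel is zero, so the sum vanishes.

If $\operatorname{rank}Y_b\ge K$, then (15) forces $\operatorname{rank}\mathsf X_b^*=2K$. By (13), the $2K$ eigenvalues of $\bar{\mathsf X}_b$ with largest modulus are those with $x_i^*\ne0$. Since $\operatorname{rank}\mathsf X_b\le2K$, the Eckart–Young theorem bounds the sum of the squares of the others by $\|\bar{\mathsf X}_b-\mathsf X_b\|_F^2=\|O_b\|_F^2$. ∎

### C.2 Length and radius

**Lemma 5 (Radius bounds length).** *There is a polynomial $P_0\ge1$, independent of $\rho$ and $S$, with the following property. If (4) holds, $\eta\le d_0/(12a^2)$ and $T$ is controlled, then*

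$$
\eta\sum_{t\le T}\gamma_t\le P_0\zeta^{7/4}.
$$

*Proof.* All times below are at most $T$.

*Steep times.* By (9),

$$
\eta\sum_{t\text{ steep}}\gamma_t\le\frac\eta{\gamma_*}\sum_t\gamma_t^2\le S_1:=\frac{M^2\zeta}{\lambda\epsilon_0\Delta}.
$$

*Number of types.* Let $t<t'$ be consecutive flat times with different types. By Lemma 4(b), (10) and $\gamma_t\le1$,

$$
d_0\le6a^2\eta\sum_{t\le s<t'}\gamma_s\le\frac{d_0}2+6a^2\eta\sum_{t<s<t'}\gamma_s.
$$

Each change of type thus uses at least $d_0/(12a^2)$ of the sum over steep times. The set $\mathcal C$ of values of the visited types has at most

$$
n_c:=1+12a^2S_1/d_0
$$

elements.

*Flat times.* For a flat time $t$ with $\gamma_t>0$, let $I_t=(\ell_t-\eta\lambda\gamma_t^2/2,\ \ell_t)$. By (9), these intervals are disjoint subsets of $[0,\ell_0]$. We have $|I_t|\le\epsilon_t^{4/3}$, so Lemma 4(a) gives $\operatorname{dist}(x,\mathcal C)\le2A\epsilon_t^{4/3}$ on $I_t$. Therefore

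$$
\int_{I_t}\operatorname{dist}(x,\mathcal C)^{-3/4}\,dx\ge\frac{\eta\lambda\gamma_t^2}{4A\epsilon_t}=\frac{\lambda\Delta}{4A\zeta}\,\eta\gamma_t.
$$

The points within distance $s$ of $\mathcal C$ have measure at most $2n_cs$. By decreasing rearrangement,

$$
\eta\sum_{t\text{ flat}}\gamma_t\le\frac{4A\zeta}{\lambda\Delta}\int_0^{\ell_0}\Big(\frac x{2n_c}\Big)^{-3/4}dx=\frac{16A\zeta}{\lambda\Delta}(2n_c)^{3/4}\ell_0^{1/4}.
$$

Both $S_1$ and $n_c$ are at most $\zeta$ times a polynomial independent of $\rho$ and $S$. The lemma follows. ∎

The obvious bound on $|\langle Z,\nabla\ell\rangle|$ is $\zeta\gamma$. The next lemma removes the factor $\zeta$.

**Lemma 6 (Radial derivative).** *On $\mathcal Z$, we have $|\langle Z,\nabla\ell(Z)\rangle|\le NM\gamma$.*

*Proof.* In one block, put $B=F_b^\top F_b$ and $B'=G_b^\top G_b$. Let $\Pi$ project onto the positive eigenspace of $B-B'$. The Powers–Størmer inequality states that $\|B^{1/2}-B'^{1/2}\|_F^2\le\|B-B'\|_*$ for positive semidefinite matrices. It gives

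$$
\|F_b(I-\Pi)\|_F^2+\|G_b\Pi\|_F^2=\tfrac12\big(\operatorname{tr}B+\operatorname{tr}B'-\|B-B'\|_*\big)\le\operatorname{tr}(B^{1/2}B'^{1/2})\le\|X_b\|_*.
$$

Also,

$$
\langle E_b,X_b\rangle=\langle E_bG_b,F_b(I-\Pi)\rangle+\langle E_b^\top F_b,G_b\Pi\rangle.
$$

By Cauchy–Schwarz, $|\langle E_b,X_b\rangle|\le\frac12\gamma_b\|X_b\|_*^{1/2}$. Summing over the blocks,

$$
|\langle Z,\nabla\ell\rangle|=4|\langle E,X\rangle|\le\gamma\sqrt{2\|\mathsf X\|_*}\le NM\gamma.\qquad∎
$$

### C.3 Proof of Theorem 2

Put $P_1=2NM+2a\nu+2$, and choose

$$
\rho=(P_0P_1)^4(3a)^7\ge\nu,\qquad S=P_0(3a\rho)^{7/4}.
$$

Then $P_1S=\rho^2$. We may take $\chi=C(\zeta^3+\zeta\|Y\|_F)$. All these quantities are polynomial. For a suitable $P$, the hypotheses therefore imply (4) and $\eta\le d_0/(12a^2)$.

*Condition 2.* The following argument applies to any $\kappa$ allowed by (4) and any noise sequence. Let $T$ be controlled. Lemma 5 gives $\eta\sum_{t\le T}\gamma_t\le S$. For $t\le T$,

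$$
\langle V_t-V_0,\nabla_V\mathcal L(\theta_t)\rangle=\langle Z_t-\Phi(w_t)V_0,\nabla\ell(Z_t)\rangle.
$$

By Lemma 6, (8), (10) and (4),

$$
\|V_{t+1}-V_0\|_F^2-\|V_t-V_0\|_F^2\le\eta\gamma_t\big(2NM+2a\nu+4a\rho\kappa+9a^2\eta\chi\big)\le P_1\eta\gamma_t.
$$

Summing gives $\|V_{T+1}-V_0\|_F^2\le P_1S=\rho^2$. Thus $T+1$ is controlled.

*The limit.* Let $\kappa=0$. Since $\theta_0$ has a density, Theorem 1 almost surely gives a limit with $\nabla\ell(Z_\infty)=0$ and $\nabla^2\ell(Z_\infty)\succeq0$. This point is flat, with $\epsilon=0$. Parts (a) and (c) of Lemma 4 give $\ell(Z_\infty)=\ell^*$.

*Rates.* Let $t\ge t_0$ and $\xi_t=\ell_t-\ell^*\le\Delta^2/4$. If $Z_t$ is flat, its value satisfies $c\le\ell^*+5\Delta^2/16$. Hence $c=\ell^*$ and $\xi_t\le A\epsilon_t^{4/3}$. If $Z_t$ is steep, then $\xi_t\le1\le\gamma_t^2/\gamma_*^2$.

In both cases $\xi_t^{3/2}\le P\gamma_t^2$, so (9) gives $\xi_{t+1}\le\xi_t-\eta\xi_t^{3/2}/P$. Unless $\xi_{t+1}=0$, it follows that $\xi_{t+1}^{-1/2}\ge\xi_t^{-1/2}+\eta/(2P)$. This proves (5).

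Under the rank condition, Lemma 4(d) gives $\xi_t\le P\gamma_t^2$ instead, which proves (6). Both rate arguments also apply when $\kappa>0$. ∎

### C.4 Proof of Theorem 3

By Section C.3 and Theorem 1, the iterates stay in $\mathcal D$ and converge for every noise sequence. It remains to bound $t_0$.

Put $\mathcal H(\theta)=DZ^*\nabla^2\ell\,DZ$, which has norm at most $\beta$. Since $\ell$ is quartic, $\mathcal H$ has a polynomial Lipschitz constant on $\mathcal D$. By (7) and (8), there is a polynomial $P_2\ge\max\{\beta,1/(\sqrt\lambda\gamma_*)\}$ such that

$$
\|\nabla^2\mathcal L(\theta')-\mathcal H(\theta)\|\le P_2\big(\|\theta'-\theta\|+\|\nabla\mathcal L(\theta)\|\big)\qquad\text{for }\theta,\theta'\in\mathcal D. \tag{16}
$$

For a large constant $C'$, set

$$
\tau=\Big\lceil\frac{C'\iota}{\eta\alpha\lambda}\Big\rceil,\qquad h=\frac1{18P_2(\eta\tau)^2}.
$$

The hypothesis on $\kappa$ allows us to assume $\kappa\le1/(12P_2\eta\tau)$.

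Call $t$ *active* if $t=0$ or $\|\nabla\mathcal L(\theta_t)\|\ge h$. By (9), there are at most $n_a=2M^2/(\eta h^2)$ active times. Say that an active time $t$ *fails* if $t+1<t_0$ and none of $t+1,\dots,t+\tau+1$ is active. If no time fails, then

$$
t_0\le n_a(\tau+1)\le P\iota^5/\eta^2.
$$

We now bound the probability of failure. Condition on the past up to an active time $t$, and on $\omega_{t+1},\omega_{t+2},\dots$. Then $\theta_{t+1}$ is uniform in a ball of radius at least $\eta\kappa hh_0$ and diameter at most $\kappa$. Let $\mathcal B$ be the part of this ball that leads to failure. If it is nonempty, fix $\bar\theta\in\mathcal B$.

The point $Z(\bar\theta)$ is flat, and its loss exceeds $\ell^*+\Delta^2/4$. By Lemma 4, $\nabla^2\ell$ has an eigenvalue at most $-\alpha$ there. Every direction $\dot Z$ equals $\Phi\dot V$ for some $\dot V$ with $\|\dot V\|_F^2\le\|\dot Z\|_F^2/\lambda$. Hence $\lambda_{\min}(\mathcal H(\bar\theta))\le-\alpha\lambda$. Let $e$ be a unit eigenvector for this least eigenvalue. It is an eigenvector of $I-\eta\mathcal H(\bar\theta)$ with eigenvalue

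$$
\varrho=\|I-\eta\mathcal H(\bar\theta)\|\ge1+\eta\alpha\lambda.
$$

A trajectory started in $\mathcal B$ stays within $\kappa+2\eta\tau h\le1/2$ of $\bar\theta$ for $\tau$ steps. Take two such trajectories whose initial difference $v_0$ is parallel to $e$. By (16) and smoothness, their differences satisfy

$$
\|v_{j+1}-(I-\eta\mathcal H(\bar\theta))v_j\|\le\eta\big[P_2(\kappa+3\eta\tau h)+\kappa\beta\big]\|v_j\|\le\frac{\|v_j\|}{3\tau}.
$$

Induction gives

$$
\|v_\tau-\varrho^\tau v_0\|\le\Big[\Big(\varrho+\frac1{3\tau}\Big)^\tau-\varrho^\tau\Big]\|v_0\|\le\tfrac12\varrho^\tau\|v_0\|.
$$

Since $\|v_\tau\|\le1$, we get $\|v_0\|\le2\varrho^{-\tau}$. Every line parallel to $e$ therefore meets $\mathcal B$ in a set of length at most $2\varrho^{-\tau}$.

The ratio of the volumes of the unit balls in dimensions $p-1$ and $p$ is at most $\sqrt p$. By Fubini's theorem and a union bound over the successive active times, the probability of any failure is at most

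$$
\frac{2n_a\sqrt p}{\eta\kappa hh_0}(1+\eta\alpha\lambda)^{-\tau}\le\frac{4M^2\sqrt p}{\eta^2\kappa h^3h_0}\exp(-C'\iota/2).
$$

The logarithm of the prefactor is $O(\iota+\log C')$. For large $C'$, the bound is at most $\delta$. ∎

*The size of $h_0$.* Take Gaussian last layers and condition on $w_0$. The $(i,1)$ entry of $\nabla_F\ell$ is affine in $F_{i1}$, with slope at least $2G_{j1}^2$ for any $(i,j)\in\Omega$. Both $F_{i1}$ and $G_{j1}$ are Gaussian with variance at least $\lambda/p$. Moreover, $F_{i1}$ is independent of $G$ and of the other entries in its row. Two Gaussian small-ball estimates and (8) give $h_0\ge\delta^3\lambda^2/(Cp^{3/2})$ with probability at least $1-\delta$.

### C.5 Proof of Proposition 1

We embed a familiar example from matrix completion (Gillis and Glineur, 2011; Razin and Cohen, 2020).

Since $\Omega$ is not a block design, two inputs have location sets that intersect but differ. So there are $(i,j'),(i',j'),(i',j)\in\Omega$ with $(i,j)\notin\Omega$. Set $Y_{ij'}=Y_{i'j}=1$, and set all other labels to zero.

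Take $F_i=G_j=s$ and $F_{i'}=G_{j'}=1/s$, with all other entries zero. These factors are realizable because $\Phi(w)$ has full row rank. Their loss is $s^{-4}$, so the infimum is zero.

Zero loss would require $F_iG_{j'}=F_{i'}G_j=1$ and $F_{i'}G_{j'}=0$, which is impossible. ∎

### C.6 Proof of Theorem 4

We apply Lemma 3 with $\mu=\lambda/4$. Its parameters $S$ and $\rho$ can be taken polynomial.

Let the columns of $U_f$ and $U_g$ be orthonormal bases of the row spaces of $\Phi_f(w_0)$ and $\Phi_g(w_0)$. Put

$$
U=\operatorname{diag}(U_f,U_g),\qquad B_t=U^\top V_t,\qquad D_t=B_t^\top JB_t.
$$

Given $w_0$, the $N\times m$ matrix $B_0$ has independent $\mathcal N(0,1/m)$ entries. Hence $B_0B_0^\top\succeq I/2$ with probability at least $1-\delta$. For $x=B_0^+(0,z)$ with $z\in\mathbb R^q$, we have $x^\top D_0x=\|z\|^2\ge\|x\|^2/2$. So $D_0$ has $q$ eigenvalues at least $1/2$.

Write $\Phi_t=\Phi(w_t)$. The block structure gives $\Phi_tUJ=J\Phi_tU$. Therefore $D_{t+1}-D_t$ equals $-\eta(\Xi_t+\Xi_t^\top)$ plus a term of norm at most $\eta^2a^2\gamma_t^2$, where

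$$
\Xi_t=\big(Z_t-\Phi_t(I-UU^\top)V_t\big)^\top J\,\nabla\ell(Z_t).
$$

The matrix $Z_t^\top J\nabla\ell(Z_t)=2Z_t^\top J\mathsf E_tZ_t$ is antisymmetric, so it cancels in $\Xi_t+\Xi_t^\top$. Also, $\Phi_t(I-UU^\top)=(\Phi_t-\Phi_0)(I-UU^\top)$ has norm at most $a/\sqrt m$. At a controlled time $T$ we thus have

$$
\|D_T-D_0\|_2\le S\Big(\frac{6a\rho}{\sqrt m}+\eta a^2\chi\Big)\le\frac14,
$$

provided $P$ is large enough.

Since $V_{g,T}^\top U_gU_g^\top V_{g,T}\succeq D_T$, it follows that $s_q(U_g^\top V_{g,T})\ge1/2$. Hence

$$
s_q(G_T)\ge\sqrt\lambda/2-3a\rho/\sqrt m\ge\sqrt\lambda/4.
$$

Consequently $\gamma_T^2\ge4\|E_TG_T\|_F^2\ge\lambda\ell_T/4$. Lemma 3 and Theorem 1 complete the proof. ∎

## Appendix D. Analysis for Fourier Neural Operators

**Proof of Theorem 5.** With probability at least $1-2\delta$, Condition 1 holds and $\|V_0\|_2\le\nu$. Then $\ell_0\le(a\nu+\|Y\|)^2$ is polynomial.

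Since $\ell(Z)=\|Z-Y\|^2$, we have $\gamma^2=4\ell$ everywhere. We may therefore use Lemma 3 with $\mu=4$ and $\chi=2(\zeta+\|Y\|)$. The resulting $S$, $\rho$ and $\beta$ are polynomial, so (4) holds for a suitable $P$. Lemma 3 gives the rate, and Theorem 1 gives convergence of the parameters. ∎
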